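\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cur}{\mathcal C}
\newcommand{\Sol}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bff}{\bm f}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bk}{\bm k}
\newcommand{\bn}{\bm n}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bz}{\bm z}
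\newcommand{\bphi}{\bm\phi}
\newcommand{\bpsi}{\bm\psi}

\begin{document}

\title[One boundary control for many frequencies]{One Boundary Control for Many Frequencies:\\ Eddy Currents and Nonanalytic Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether boundary controls for the time-harmonic eddy current equations need to be complex valued, and whether they need to depend on the frequency. The conductor is a Lipschitz domain, homogeneous and isotropic near the control patch, and the field is observed away from that patch. If the patch is nowhere real analytic, then one real control approximately reproduces independently prescribed states on a whole compact band of positive frequencies. This property, required of all subpatches, characterizes nowhere analytic patches. On small patches at a polyhedral edge with angle $\pi q/p$ in lowest terms, one complex control serves exactly $p$ frequencies; at an irrational multiple of $\pi$ it serves a continuum. On a $C^{1,\beta}$ patch without analytic arcs, real controls with zero surface curl suffice. In the time domain, for Lipschitz coefficients, a single pulse of prescribed nonnegative shape on a nowhere analytic patch reaches a dense set of states through the choice of its spatial profile alone. The proofs rest on an analyticity theorem for a Lipschitz free boundary problem for the adjoint equation.
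\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Antil and D\'iaz \cite{AD} developed boundary optimal control for the time-harmonic eddy current equations on Lipschitz polyhedra. Their controls are complex tangential fields, regularized through the surface curl. Such a control amounts to four real functions on the boundary, chosen anew for each frequency. A device usually offers less. A single-phase supply produces a real control, a fixed arrangement of contacts imposes the same pattern at all frequencies, and an applied voltage has zero surface curl. This article studies what is lost under these restrictions.

At one frequency and with unrestricted controls, the reachable fields are described by Runge approximation; see \cite{HLL,Pohjola} for Maxwell's equations. The proof uses an adjoint field with vanishing Cauchy data. With restricted controls only part of the Cauchy data vanishes, an obstacle pointed out in \cite{HRT} for inputs that are surface gradients. Steering a family of systems by one input is the subject of averaged and simultaneous control \cite{Zuazua,LoZu}, where the input is a free function of time. Control of the heat equation at one instant is known when the control acts on an open subset of the domain \cite{PWX}.

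Here the control is a function of two variables only, while the target depends on three. One might therefore expect a negative answer. We show that the answer is decided by the geometry of the boundary, and that a lack of analyticity makes it positive.

\subsection{Problem setup and main results}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer unit normal $\bn$. Let $\bm\mu,\bm\kappa\in L^\infty(\Omega;\R^{3\times3})$ be symmetric and uniformly positive definite. A \emph{patch} is a nonempty, connected, relatively open set $\Sigma\subset\Gamma$. Throughout we assume that
\begin{equation}\label{eq:A}
\bm\mu=\mu_0I\ \text{ and }\ \bm\kappa=\kappa_0I\ \text{ near }\overline\Sigma,\ \text{ with constants }\mu_0,\kappa_0>0 .
\end{equation}
The control space $Z(\Sigma)$ consists of the tangential traces $\bz=\bn\times(\bphi\times\bn)$ of the fields $\bphi\in C_c^\infty(\R^3;\CC^3)$ with $\operatorname{supp}\bphi\cap\Gamma\subset\Sigma$. We call $\bz$ a \emph{voltage} if $\bphi=\nabla\psi$ for a function $\psi$ with the same support property. Voltages have zero surface curl. For real $\omega\ne0$, the state $\bu=\Sol_\omega\bz\in H(\curl;\Omega)$ solves
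\begin{equation}\label{eq:state}
\curl(\bm\mu^{-1}\curl\bu)+\ii\omega\bm\kappa\bu=\bm0\ \text{ in }\Omega,\qquad \bu\times\bn=\bz\times\bn\ \text{ on }\Gamma .
\end{equation}

\begin{definition}\label{def:sep}
A set $Y\subset Z(\Sigma)$ \emph{separates} a compact set $\mathcal I\subset\R\setminus\{0\}$ if the following holds. For every open $D\subset\Omega$ with $\overline D\cap\overline\Sigma=\emptyset$, and every family $(\bz_\omega)_{\omega\in\mathcal I}$ in $Z(\Sigma)$ such that $\omega\mapsto\Sol_\omega\bz_\omega$ is continuous into $L^2(D)$,
\[
\inf_{\bz\in Y}\ \sup_{\omega\in\mathcal I}\ \|\Sol_\omega\bz-\Sol_\omega\bz_\omega\|_{L^2(D)}=0 .
\]
\end{definition}

In other words, one element of $Y$ does approximately what unrestricted, frequency-dependent controls do. A patch is \emph{nowhere analytic} if none of its subpatches is a real analytic surface. Such a patch may be of class $C^\infty$.

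\begin{theorem}\label{thm:main}
Under \eqref{eq:A}, the following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item $\Sigma$ is nowhere analytic.
\item For every patch $\Sigma'\subset\Sigma$, the space $Z(\Sigma')$ separates every compact $\mathcal I\subset\R\setminus\{0\}$.
\item For every patch $\Sigma'\subset\Sigma$, the real controls in $Z(\Sigma')$ separate every compact $\mathcal I\subset(0,\infty)$.
\item There is $\omega>0$ such that, for every patch $\Sigma'\subset\Sigma$, the real controls in $Z(\Sigma')$ separate $\{\omega\}$.
\end{enumerate}
The conclusions of {\rm(b)} and {\rm(c)} hold for $\Sigma'=\Sigma$ as soon as $\Sigma$ contains a nowhere analytic patch.
\end{theorem}

Only the product $\omega\bm\kappa$ enters \eqref{eq:state}. Hence (b) also gives one control for a continuum of conductivities $s\bm\kappa$ at a fixed frequency.

The faces of a polyhedron are analytic, but its edges are not. We call $x_0\in\Gamma$ an \emph{edge point} if, near $x_0$, the domain is a wedge of opening $\vartheta\in(0,2\pi)\setminus\{\pi\}$ whose edge contains $x_0$. Its \emph{order} $p\ge2$ is the denominator of $\vartheta/\pi$ in lowest terms. We put $p=\infty$ if $\vartheta/\pi$ is irrational.

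\begin{theorem}\label{thm:edge}
Assume \eqref{eq:A}, and let $\Sigma$ contain an edge point $x_0$ of order $p$.
\begin{enumerate}[\rm(a)]
\item If $p=\infty$, then $Z(\Sigma)$ separates every compact $\mathcal I\subset\R\setminus\{0\}$, and the real controls separate every compact $\mathcal I\subset(0,\infty)$.
\item If $p<\infty$, then $Z(\Sigma)$ separates any $p$ frequencies, and the real controls separate any $\lfloor p/2\rfloor$ positive frequencies.
\item If $p<\infty$ and $p+1$ distinct frequencies are given, then $Z(\Sigma')$ does not separate them for any sufficiently small patch $\Sigma'\ni x_0$.
\end{enumerate}
\end{theorem}

In particular, at one frequency, real controls around any edge approximate what complex controls achieve.

\begin{theorem}\label{thm:volt}
Assume \eqref{eq:A}. Suppose that $\Sigma$ has a subpatch of class $C^{1,\beta}$, $\beta>0$, that contains no real analytic arc. Then the real voltages in $Z(\Sigma)$ separate every compact $\mathcal I\subset(0,\infty)$.
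\end{theorem}

An example is the graph of $\eta_1(x_1)+\eta_2(x_2)$, where $\eta_1$ is $C^2$ and nowhere $C^3$, and $\eta_2$ is $C^\infty$ and nowhere analytic. Along an analytic arc in this graph, $x_1$ would have to be constant, and then so would $x_2$.

In the time domain we obtain a result on all of $\Omega$. Let $\mathcal H$ be the space of real fields in $L^2(\Omega)$ that are $\bm\kappa$-orthogonal to the curl-free elements of $H_0(\curl;\Omega)$. It is preserved by the evolution
\begin{equation}\label{eq:time}
\bm\kappa\,\partial_t\bu+\curl(\bm\mu^{-1}\curl\bu)=\bm0,\qquad \bu\times\bn=m(t)\,\bz\times\bn,\qquad \bu(0)=\bu_0\in\mathcal H .
\end{equation}

\begin{theorem}\label{thm:pulse}
Assume \eqref{eq:A}, and let $\bm\mu,\bm\kappa$ be Lipschitz continuous. Fix $T>0$, $\bu_0\in\mathcal H$, and a pulse $m\in C_c^1(0,T)$ with $m\ge0$ and $m\not\equiv0$. If $\Sigma$ contains a nowhere analytic patch or an edge point of infinite order, then the final states $\bu(T)$ obtained from real $\bz\in Z(\Sigma)$ are dense in $\mathcal H$. Under the hypothesis of Theorem~\ref{thm:volt}, real voltages suffice.
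\end{theorem}

These are density statements, and we give no bounds on the size of the controls. The choice $D=\Omega$ cannot be allowed in Definition~\ref{def:sep}, because subtracting the state equations gives $\|\Sol_{\omega'}\bz\|_{L^2(\Omega)}\le C\|\Sol_\omega\bz\|_{L^2(\Omega)}$.

The principle that an overdetermined problem forces an analytic boundary goes back to \cite{KN}. It is used for the Pompeiu problem in \cite{Williams} and for nonscattering media in \cite{CV,SS}. Corners and edges play a similar role in \cite{BPS,EH}, and \cite{LiZu} derives controllability with fewer inputs from a uniqueness theorem for generic domains. We are not aware of earlier results of the form above. Our free boundary problem has no sign, and it couples infinitely many Maxwell fields of which only one combination is overdetermined. We treat it through the identity \eqref{eq:k}, which expresses the height of the boundary by quotients of normal derivatives.

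\medskip\noindent
{\bf Outline:} Section~\ref{s:prelim} introduces the sequences of adjoint fields that arise by duality. Section~\ref{s:lip} improves a Lipschitz free boundary to $C^{1,\beta}$, and section~\ref{s:analytic} proves analyticity. Section~\ref{s:edges} treats edges. The four theorems are proved in section~\ref{s:control}.

\section{Notation and preliminary results}\label{s:prelim}

Dot products are bilinear, and components of vector fields carry superscripts. We write $x=(x',x_3)$ and $B_r=B_r(0)$. In sections~\ref{s:prelim}--\ref{s:edges}, $B$ is a ball centered on $\Gamma$ in which $\Omega$ coincides with the epigraph of a Lipschitz function. Fields on $\Omega\cap B$ are extended by zero whenever they are regarded as distributions on $B$.

Besides standard elliptic estimates, we use the following two facts.
\begin{enumerate}[(F1)]
\item If $u\in H_0^1$ and $\Delta u\in L^2$ on a bounded Lipschitz domain, then the normal derivative of $u$ is square integrable \cite[Thm.~4.24]{McLean}.
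\item Let $\bw\in L^2$ on a bounded convex domain, with $\curl\bw\in L^s$ and $2\le s<\infty$. Then $\bw=\bpsi+\nabla\varphi$ with $\|\bpsi\|_{W^{1,s}}\le C\|\curl\bw\|_{L^s}$. If $\bw$ vanishes on a subdomain that is star-shaped with respect to a ball, then $\bpsi$ and $\varphi$ can be taken to vanish there. This follows from the regularized Poincar\'e operator based on that ball \cite{CM}.
\end{enumerate}

\subsection{Chains and surface currents}

If $\bv$ and $\curl\bv$ belong to $H(\curl;\Omega\cap B)$, the \emph{surface current} of $\bv$ is the distribution
\[
\langle\Cur\bv,\bphi\rangle=\int_{\Omega\cap B}\big(\curl\curl\bv\cdot\bphi-\curl\bv\cdot\curl\bphi\big)\,dx,\qquad\bphi\in C_c^\infty(B;\CC^3).
\]
It is supported on $\Gamma$ and represents $\bn\times\curl\bv$.

\begin{definition}
A \emph{chain} is a sequence $(\bv_i)_{i\ge0}$ in $H(\curl;\Omega\cap B)$ such that, for some $M$,
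\[
\curl\curl\bv_i=\bv_{i+1}\ \text{ in }\Omega\cap B,\quad \bv_i\times\bn=\bm0\ \text{ on }\Gamma\cap B,\quad \|\bv_i\|_{H(\curl)}\le M^{i+1}(2i)! .
\]
\end{definition}

The real and imaginary parts of a chain are chains, and so is the shifted sequence $(\bv_{i+1})$. The current $\Cur\bv_0$ annihilates all gradients if and only if $\bv_1\cdot\bn=0$. In that case the extension of $\bv_1$ is divergence free and has square integrable curl. Hence it belongs to $H^1_{\rm loc}(B)$, and
\begin{equation}\label{eq:lap}
\Delta\bv_1=\Cur\bv_1-\bv_2\quad\text{in }B .
\end{equation}
By (F1), $\Cur\bv_1=\bg\,dS$, where $\bg\in L^2_{\rm loc}(\Gamma\cap B)$ is the inward normal derivative of $\bv_1$.

\begin{lemma}\label{lem:zero}
If a chain satisfies $\bv_1\cdot\bn=0$ and $\Cur\bv_i=0$ for all $i\ge1$, then $\bv_i=\bm0$ for all $i\ge1$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:lap} to the shifted chains gives $-\Delta\bv_i=\bv_{i+1}$ in $B$ for $i\ge1$. Thus $\sum_{i\ge0}\bv_{i+1}t^{2i}/(2i)!$ is harmonic in $B\times(-t_0,t_0)$ for some $t_0>0$. It vanishes on an open set, and hence everywhere.
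\end{proof}

\subsection{The basic identity}

For a chain we write
\[
\bh=\curl\bv_0,\qquad\bv=\bv_1,\qquad\bff=\bv_2,\qquad\bk=x\times\bv+2\bh .
\]

\begin{lemma}\label{lem:k}
There is $\gamma\in(0,1/2]$ such that, locally uniformly in $x_0\in\Gamma\cap B$ and for small $r$,
\begin{equation}\label{eq:morrey}
\|\bff\|_{L^2(B_r(x_0))}\le Cr^{1/2+\gamma}.
\end{equation}
If $\Cur\bv_0=0$, then $\bv,\bk\in H^1_{\rm loc}(B)$ and, as distributions in $B$,
\begin{equation}\label{eq:k}
\Delta\bk=x\times\Delta\bv .
\end{equation}
\end{lemma}
\begin{proof}
Apply (F2) in a thin coordinate cylinder to write $\bff=\bpsi+\nabla\varphi$, where $\bpsi\in H^1\subset L^6$ and $\varphi=0$ outside $\Omega$. In $\Omega$ we have $\Delta\varphi=-\dv\bpsi$. So $\varphi$ is H\"older continuous up to $\Gamma$ \cite[Thm.~8.29]{GT}, and Caccioppoli's inequality gives \eqref{eq:morrey}.

The extension of $\bh$ is divergence free because $\bv_0\times\bn=\bm0$. If $\Cur\bv_0=0$, then also $\curl\bh=\bv$ in $B$. Therefore $\bh\in H^1_{\rm loc}(B)$ and $\Delta\bh=-\curl\bv$. Since $\Delta(x\times\bv)=x\times\Delta\bv+2\curl\bv$, we obtain \eqref{eq:k}.
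\end{proof}

\section{Additional regularity of a Lipschitz free boundary}\label{s:lip}

In this section the chain is real, $\Cur\bv_0=0$ and $\Cur\bv_1\ne0$. A \emph{rescaling} is given by an origin $o$, a positively oriented orthonormal frame $(\be_1,\be_2,\be_3)$, a length $r>0$ and an amplitude $\lambda>0$. It replaces the chain by
\[
\lambda^{-1}r^{2i-3}\,\bv_i\Big(o+r\sum_jx_j\be_j\Big),
\]
with components taken in the frame. The fields $\bv,\bff,\bk$ are always formed from the rescaled chain in the new coordinates. The model configuration is
\[
\bv_*=(x_3^+,0,0),\qquad\bk_*=(0,0,-x_2x_3^+),\qquad x_3^+=\max(x_3,0).
\]

\begin{lemma}\label{lem:blow}
There are $x_*\in\Gamma\cap B$, a frame with origin $x_*$ and an amplitude such that, as $r\to0$, the rescaled fields $(\bv,\bk)$ converge to $(\bv_*,\bk_*)$ in $L^2_{\rm loc}(\R^3)$.
\end{lemma}
\begin{proof}
Choose a point $x_*$ at which the graph is differentiable, which is a Lebesgue point of $\bg$ and of the area element, and at which $\bg\ne\bm0$. Let $\be_3$ be the inner normal there, and let $\lambda=|\bg(x_*)|$. By \eqref{eq:lap}--\eqref{eq:k}, the rescaled Laplacians $\Delta\bv$ and $\Delta\bk$ are measures, locally bounded uniformly in $r$. Moreover $\Delta\bv\to\lambda^{-1}\bg(x_*)\,dS|_{\{x_3=0\}}$.

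If $u$ vanishes on a ball of fixed radius inside $B_{1/2}$, then for every $\tau>0$
\[
\|u\|_{L^2(B_{1/2})}\le\tau\|u\|_{L^2(B_1)}+C_\tau|\Delta u|(B_1).
\]
To see this, subtract the Newtonian potential of $\Delta u$ and apply the three-ball inequality to the harmonic remainder. The exterior cone of $\Omega$ provides such a ball at every scale. Let $N(r)$ be the $L^2(B_1)$ norm of the rescaled pair $(\bv,\bk)$. Taking $\tau$ small gives $N(r/2)\le N(r)/2+C$, so $N$ is bounded.

The rescaled fields are thus precompact in $L^2_{\rm loc}$. Every limit vanishes in $\{x_3<0\}$ and is therefore determined by its Laplacian. The limit of $\bv$ is $\lambda^{-1}\bg(x_*)x_3^+$. It is divergence free, so we may take $\be_1=\bg(x_*)/\lambda$. Now \eqref{eq:k} identifies the limit of $\bk$.
\end{proof}

We next improve flatness by linearization, in the spirit of \cite{Aleksanyan}. Given $\delta>0$, call a rescaling \emph{$\eps$-flat at $x_0\in\Gamma$} if $x_0$ has coordinates $(0,0,d)$ with $|d|\le\delta$ and, with norms in $L^2(B_1)$,
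\begin{equation}\label{eq:flat}
\|\bv-\bv_*\|+\|\bk-\bk_*\|\le\delta,\qquad\|v^2\|+\|v^3\|+\|k^2\|\le\eps .
\end{equation}

\begin{lemma}\label{lem:improve}
Let $\beta=\gamma/4$. There is $C$ such that, for all sufficiently small $\rho,\delta>0$, the following holds when $\eps$ is small enough. Suppose that a rescaling is $\eps$-flat at $x_0$ and $\|\bff\|_{L^2(B_1)}\le\eps^2$. Then one obtains a $\rho^\beta\eps$-flat rescaling at $x_0$ by moving the origin and the frame by at most $C\eps$, multiplying the length by $\rho$, and multiplying the amplitude by a factor in $[1/2,2]$.
\end{lemma}
\begin{proof}
Consider a sequence of such rescalings with $\eps\to0$. It suffices to obtain the conclusion along a subsequence, with $C$ and the bounds on $\rho,\delta$ depending only on $\gamma$ and the Lipschitz constant.

\emph{Step 1: the limit.} The fields $\bv,\bk$ vanish outside $\Omega$, and their Laplacians in $\Omega$ are $O(\eps^2)$ in $L^2$. By Caccioppoli's inequality, a subsequence converges in $L^2_{\rm loc}(B_1)$ to $H^1_{\rm loc}$ fields $(\psi,0,0)$ and $(K^1,0,K^3)$. The domains converge to a Lipschitz epigraph $\Omega_\infty$. From \eqref{eq:k},
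\[
\Delta K^1=0,\qquad x_3\Delta\psi=0,\qquad\Delta K^3=-x_2\Delta\psi\quad\text{in }B_1 .
\]
All these functions vanish outside $\Omega_\infty$, so $K^1=0$.

The function $\psi$ is harmonic in both open half balls, and it is nonzero in the upper one by \eqref{eq:flat}. Hence the upper half ball contains no exterior point of $\Omega_\infty$. The lower one then does, so $\psi$ and $K^3$ vanish in it. No point of the equatorial disc lies in $\Omega_\infty$, since $\psi$ would be harmonic across the disc near that point. Thus the disc is contained in the graph $\partial\Omega_\infty$. Consequently $\Omega_\infty\cap B_c=\{x_3>0\}\cap B_c$, with $c$ depending only on the Lipschitz constant. For $\delta<c$ it follows that $d\to0$.

Put $\ell=\partial_3\psi(0^+)=1+O(\delta)$. Odd reflection and the relation $\partial_3K^3=-x_2\partial_3\psi$ on the disc give
\begin{equation}\label{eq:taylor}
\psi=\ell x_3^++O(\delta|x|^2),\qquad K^3=-\ell x_2x_3^++O(\delta|x|^3).
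\end{equation}

\emph{Step 2: the linearized limit.} In the same way, $(v^2,v^3,k^2)/\eps\to(a^2,a^3,Q)$. In $B_c$ these functions belong to $H^1$, vanish for $x_3<0$ and are harmonic for $x_3>0$. Their Laplacians are therefore single layers on the disc, and $x_3\Delta a^j=0$. Since $\dv\bv=0$ and \eqref{eq:k} holds,
\[
\dv(x_3\Delta\bv)=\Delta v^3,\qquad x_3\Delta v^1=\Delta k^2+x_1\Delta v^3 .
\]
Dividing by $\eps$ and passing to the limit, we find $\partial_1(\Delta Q+x_1\Delta a^3)=\Delta a^3$. This says that $\partial_1\partial_3Q+x_1\partial_1\partial_3a^3=0$ on the disc, so $\partial_1\partial_3Q(0^+)=0$. Hence
\[
Q=x_3^+(q_0+q_2x_2)+O(|x|^3).
\]
By \eqref{eq:taylor}, there are bounded numbers $s_2,s_3,t_0,t_1$ with
\begin{equation}\label{eq:remove}
a^j-s_j\psi=O(|x|^2)\quad(j=2,3),\qquad Q-t_0\psi+t_1K^3=O(|x|^3).
\end{equation}

\emph{Step 3: the new frame.} Choose a frame that satisfies, up to errors $O(\eps^2)$,
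\[
\be_2'=\be_2-\eps s_2\be_1+\eps t_1\be_3,\qquad\be_3'=\be_3-\eps s_3\be_1-\eps t_1\be_2 .
\]
Let $o'$ be the projection of $x_0$ onto the plane through $\eps t_0\be_3$ with normal $\be_3'$. Since $d\to0$, we have $o'=\eps t_0\be_3+o(\eps)$. Moving the origin replaces $\bk$ by $\bk-o'\times\bv$. The three functions
\[
\eps^{-1}\be_2'\cdot\bv,\qquad\eps^{-1}\be_3'\cdot\bv,\qquad\eps^{-1}\be_2'\cdot(\bk-o'\times\bv)
\]
converge to the left-hand sides in \eqref{eq:remove}. Now multiply the length by $\rho<c/2$ and the amplitude by $\ell$. The two quantities in \eqref{eq:flat} become at most $C\delta\rho+o(1)$ and $(C\rho+o(1))\eps$, and the new value of $d$ tends to zero. It remains to take $C\rho\le\rho^\beta/2$.
\end{proof}

\begin{proposition}\label{prop:C1}
Near the point $x_*$ of Lemma~\ref{lem:blow}, the boundary is of class $C^{1,\beta}$.
\end{proposition}
\begin{proof}
Fix small $\rho,\delta,\eps_0$ as in Lemma~\ref{lem:improve}, with $2\rho^{2\beta}\le1$. Choose a small length $r_0$. By Lemma~\ref{lem:blow}, every $x_0\in\Gamma$ sufficiently close to $x_*$ admits an $\eps_0$-flat rescaling of length $r_0$ with origin $x_0$. We iterate Lemma~\ref{lem:improve} with $r_j=\rho^jr_0$ and $\eps_j=\rho^{\beta j}\eps_0$. This is possible because \eqref{eq:morrey} bounds the rescaled $\bff$ at step $j$ by $C2^jr_j^\gamma\le\eps_j^2$, if $r_0$ is small.

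Let $\Pi_j(x_0)$ be the plane $\{x_3=0\}$ of the $j$th rescaling. The origins converge to $x_0$ in steps of size at most $C\eps_jr_j$. Hence $\Pi_j(x_0)$ passes within $C\eps_jr_j$ of $x_0$, and its normal is within $C\eps_j$ of a limit $\bm\nu(x_0)$.

Let $y_0$ be another such point, and choose $j$ with $\rho r_j\le10|x_0-y_0|\le r_j$. Work in the $j$th rescaling at $x_0$, and denote by $o',\be_l'$ the $j$th origin and frame at $y_0$. The unit ball about $o'$ contains $B_{1/2}$, and the two amplitudes are comparable by \eqref{eq:flat}. Thus $\be_2'\cdot\bv$, $\be_3'\cdot\bv$ and $\be_2'\cdot(\bk-o'\times\bv)$ are $O(\eps_j)$ in $L^2(B_{1/2})$. The first two bounds give $|\be_2'\cdot\be_1|+|\be_3'\cdot\be_1|\le C\eps_j$. The third then gives
\[
(\be_2'\cdot\be_3)\,k^3-\big((\be_2'\times o')\cdot\be_1\big)\,v^1=O(\eps_j).
\]
The functions $k^3,v^1$ are $\delta$-close to the linearly independent functions $-x_2x_3^+,x_3^+$. So both coefficients are $O(\eps_j)$, which yields $\be_3'=\pm\be_3+O(\eps_j)$ and $o'\cdot\be_3=O(\eps_j)$.

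The planes $\Pi_j(x_0)$ and $\Pi_j(y_0)$ therefore differ by at most $C\eps_jr_j$ in $B_{r_j}(x_0)$. We conclude that $|(y_0-x_0)\cdot\bm\nu(x_0)|\le C|y_0-x_0|^{1+\beta}$. For a Lipschitz graph this is the $C^{1,\beta}$ property.
\end{proof}

\section{Analyticity of the free boundary}\label{s:analytic}

Let $G_j=(-j,j)^2\times(0,j)$, and call $\{y_3=0\}$ its base. We fix $0<\alpha\le1/2$.

\subsection{Quotients of normal derivatives}

The next lemma is a version, for complex coefficients, of the higher order boundary Harnack inequality of De Silva and Savin \cite{DS}. We prove it through the degenerate equation for the quotient, as in \cite{TTV}.

\begin{lemma}\label{lem:quot}
Let $A\in C^\alpha(\overline G_2)$ be complex symmetric. Let $U_0,U\in C^{1,\alpha}(\overline G_2)$ vanish on the base, and suppose that $H_0=-\dv(A\nabla U_0)$ and $H=-\dv(A\nabla U)$ belong to $C^\alpha(\overline G_2)$. If $\|A-I\|_{C^\alpha}+\|U_0-y_3\|_{C^{1,\alpha}}+\|H_0\|_{C^\alpha}$ is sufficiently small, then
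\[
\|\partial_3U/\partial_3U_0\|_{C^{1,\alpha}([-1,1]^2\times\{0\})}\le C\big(\|U\|_{C^{1,\alpha}}+\|H\|_{C^\alpha}\big).
\]
\end{lemma}
\begin{proof}
Normalize the bracket on the right to one. The quotient $R=U/U_0$ is bounded in $C^\alpha$, and $y_3\nabla R$ is bounded. We have $\dv(U_0^2A\nabla R)=UH_0-U_0H=y_3\Phi$ with $\Phi\in C^\alpha$. Equivalently,
\[
\dv\big(y_3^2(\widetilde A\nabla R-\widetilde\Phi\be_3)\big)=0,\qquad\widetilde A=(U_0/y_3)^2A,\qquad\widetilde\Phi=\int_0^1s\,\Phi(y',sy_3)\,ds .
\]
Both $\widetilde A$ and $\widetilde\Phi$ are bounded in $C^\alpha$. The flux is $O(y_3)$, so test functions need not vanish on the base.

Denote by $[\,\cdot\,]_r$ the quadratic mean, for the measure $y_3^2\,dy$, over a half ball of radius $r$ centered on the base. Freeze $\widetilde A,\widetilde\Phi$ at the center, and let $R_0$ solve the frozen equation with $R_0=R$ on the hemisphere. The energy estimate gives
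\[
[\nabla(R-R_0)]_r\le Cr^\alpha\big(1+[\nabla R]_r\big).
\]
For every affine function $l$, the function $w=y_3(R_0-l)$ belongs to $H^1$ by Hardy's inequality and vanishes on the base. Moreover $\dv(\widetilde A_0\nabla w)$ is constant, where $\widetilde A_0$ is the frozen matrix. The boundary estimate for the third derivatives of $w$, with the weighted Hardy and Poincar\'e inequalities, gives
\[
\inf_{\bm q\in\CC^3}[\nabla R_0-\bm q]_{\tau r}\le C\tau\inf_{\bm q\in\CC^3}[\nabla R_0-\bm q]_r,\qquad0<\tau\le1/2 .
\]
Campanato's iteration \cite[Ch.~III]{Giaquinta} now provides, at every center, an affine function $l$ with $[R-l]_r\le Cr^{1+\alpha}$ for all small $r$. Since $R$ is continuous, comparison of neighboring centers shows that its trace is bounded in $C^{1,\alpha}$. This trace is $\partial_3U/\partial_3U_0$.
\end{proof}

\subsection{Holomorphic dependence on the parametrization}

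Let $\Gamma$ be the graph of $\eta\in C^{1,\alpha}$, and put $X_0(y)=(y',y_3+\eta(y'))$. To handle all members of a real chain at once, we add a variable and set
\[
W(x,t)=\sum_{i\ge0}\bv_{i+2}(x)\frac{t^{2i+1}}{(2i+1)!}.
\]
Then $\partial_t^2W=\curl\curl W$, $\dv W=0$ and $\partial_tW(\cdot,0)=\bff$. Regard $W$ as a one-form in four dimensions. The two-form $dW$ is then closed and coclosed, and $W$ has zero tangential trace on $\Gamma\times\R$. We assume that $W$ is defined on $X_0(G_4)\times(-3,3)$, which can be arranged by rescaling.

Let $\Xi$ be the space of fields $\xi\in C^{1,\alpha}(\R^2;\CC^3)$ supported in $[-1,1]^2$. Fix $\zeta\in C_c^\infty([0,1))$ with $\zeta(0)=1$, and put $X_\xi(y)=X_0(y)+\zeta(y_3)\xi(y')$. A \emph{sliding} is a family of real $\xi^t\in\Xi$, Lipschitz continuous in $(y',t)$, with the following properties: $\xi^t=\xi^0$ for $|t|\le1$, $\xi^t=0$ for $|t|\ge2$, and each $X_{\xi^t}$ maps the base into $\Gamma$. Its \emph{data} are $\xi^0$ and the $4\times4$ matrix field
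\[
N=D_{y,t}\big(\zeta(y_3)\xi^t(y'),\,0\big).
\]

\begin{lemma}\label{lem:hol}
There are $c_0,C>0$ with the following property. Let $u_0,u_1,u_2\in H^1(X_0(G_4))$ vanish on $\Gamma$ and satisfy $-\Delta u_j=\bm P_j\cdot\bff$, where the $\bm P_j$ are affine fields with coefficients bounded by one. Suppose that
\[
\|\eta\|_{C^{1,\alpha}}+\|u_0\circ X_0-y_3\|_{H^1}+\|dW\|_{L^2}\le c_0 .
\]
Then there are holomorphic maps $\mathcal R_1,\mathcal R_2$ from $\{\|\xi\|_{C^{1,\alpha}}+\|N\|_{L^\infty}<c_0\}$ into $C^{1,\alpha}([-1,1]^2)$ such that
\[
\|\mathcal R_j(\xi,N)\|_{C^{1,\alpha}}\le C\big(\|u_j\|_{H^1}+\|dW\|_{L^2}\big).
\]
If $(\xi,N)$ are the data of a sliding, then $\mathcal R_j(\xi,N)=(\partial_{\bn}u_j/\partial_{\bn}u_0)\circ X_\xi$ on the base.
\end{lemma}
\begin{proof}
\emph{Step 1: the Maxwell field.} Write $X=X_\xi$. On $G_4\times(-3,3)$, let $J=\operatorname{diag}(DX,1)$ for $|t|<1$ and $J=\operatorname{diag}(DX_0,1)+N$ otherwise. Let $a_J$ be the bilinear $L^2$ product of two-forms, transformed as under a change of variables with Jacobian matrix $J$. Its coefficients are rational functions of $J$ and are close to the identity.

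Let $\mathcal E$ be the $L^2$ closure of the differentials of smooth, compactly supported one-forms. Let $F_0$ be the pullback of $dW$ by $(y,t)\mapsto(X_0(y),t)$. By the Lax--Milgram lemma there is a unique $F\in F_0+\mathcal E$ with $a_J(F,\cdot)=0$ on $\mathcal E$. It depends holomorphically on $(\xi,N)$, and $\|F\|_{L^2}\le C\|dW\|_{L^2}$.

Write $F=dt\wedge\be+\bb$ and $A=\det(DX)(DX^TDX)^{-1}$. For $|t|<1$ the equations read
\[
\partial_t\bb=\curl\be,\quad\dv\bb=0,\quad A\,\partial_t\be=\curl(A^{-1}\bb),\quad\dv(A\be)=0,
\]
with $\be\times\be_3=\bm0$ and $\bb\cdot\be_3=0$ on the base. The coefficients do not depend on $t$ there. A difference quotient of $F$ in $t$ is the differential of a $t$-average of $\be$. Testing with the differential of that average times a cutoff, and repeating, we bound all $t$-derivatives of $F$ in $L^2$, locally up to the base.

Fix $|t|\le1/2$. By (F2), $A^{-1}\bb=\bpsi+\nabla\varphi$ with $\bpsi\in L^6$, and $\varphi$ solves a conormal problem with coefficient $A$. The local $W^{1,6}$ estimate gives $\bb\in L^6$. The same argument gives $\partial_t\bb\in L^6$. Next, (F2) gives $\be=\bpsi+\nabla\varphi$ with $\bpsi\in W^{1,6}\subset C^{1/2}$ and $\varphi=0$ on the base. The Schauder estimate yields
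\begin{equation}\label{eq:ereg}
\|\be(\cdot,t)\|_{C^\alpha(\overline G_3)}+\|\bb(\cdot,t)\|_{L^6(G_3)}\le C\|dW\|_{L^2}.
\end{equation}
Both elliptic estimates hold for complex $A$ close to $I$ in $C^\alpha$.

\emph{Step 2: the scalar functions.} Let $U_j\in u_j\circ X_0+H_0^1(G_3)$ solve
\[
-\dv(A\nabla U_j)=\det(DX)\,\bm P_j(X)\cdot DX^{-T}\be(\cdot,0).
\]
By \eqref{eq:ereg} and the Schauder estimate, $\|U_j\|_{C^{1,\alpha}(\overline G_2)}\le C(\|u_j\|_{H^1}+\|dW\|_{L^2})$. Likewise $\|U_0-y_3\|_{C^{1,\alpha}(\overline G_2)}\le Cc_0$. Define $\mathcal R_j=\partial_3U_j/\partial_3U_0$ on the base. Lemma~\ref{lem:quot} gives the stated bound. The functions $\be(\cdot,0)$ and $U_j$ are holomorphic in $(\xi,N)$ as distributions and bounded in H\"older norms, so they are holomorphic in those norms. The same reasoning then applies to $\mathcal R_j$.

\emph{Step 3: slidings.} For a sliding, the map $(y,t)\mapsto(X_{\xi^t}(y),t)$ is bi-Lipschitz onto $X_0(G_4)\times(-3,3)$ and has Jacobian matrix $J$. It agrees with $(X_0(y),t)$ near all faces other than the base. The pullbacks of $W$ by these two maps therefore differ by a form with zero tangential trace. By uniqueness, $F$ is the pullback of $dW$ by the sliding. Hence $\be(\cdot,0)=DX^T(\bff\circ X)$, and uniqueness gives $U_j=u_j\circ X$.
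\end{proof}

\subsection{The free boundary theorem}

We now use the parameter method of Angenent \cite{Angenent}, in a localized form. Since a sliding involves a whole family of parameter values, the fixed point is taken in a space of families.

\begin{theorem}\label{thm:free}
Let $(\bv_i)$ be a chain with $\Cur\bv_1\ne0$.
\begin{enumerate}[\rm(i)]
\item If $\Cur\bv_0=0$, then $\Gamma\cap B$ contains a real analytic patch.
\item If $\bv_1\cdot\bn=0$ and $\Gamma\cap B$ is of class $C^{1,\beta}$ for some $\beta>0$, then it contains a patch that is a union of real analytic arcs.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the chain is real. In case (i), take $x_*$ and $\beta$ from Proposition~\ref{prop:C1}. In both cases we may assume $\beta\le1/2$, and we fix $\alpha<\beta$. Estimate \eqref{eq:ereg} with $\xi=0$ and $N=0$ does not require $dW$ to be small. It shows that $\bff$ is $C^\beta$, so that $\bv$ is $C^{1,\beta}$ up to $\Gamma$. In case (ii), let $x_*$ be any point with $\bg(x_*)\ne\bm0$. The field $\bg$ is tangent to $\Gamma$ because $\dv\bv=0$.

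Rescale at $x_*$ with the frame and amplitude described in Lemma~\ref{lem:blow}, and let $r\to0$. Then $\eta\to0$ in $C^{1,\beta}$ and $\bv\circ X_0\to y_3\be_1$ in $H^1$. The $L^6$ bounds in \eqref{eq:ereg}, taken at one fixed scale, give $\|dW\|_{L^2}=O(r^{1/2})$. In case (i), Lemma~\ref{lem:blow} and Caccioppoli's inequality also give $k^2\to0$ in $H^1$. Let $\eps$ denote the sum of all these small quantities.

Fix cutoffs $\chi,\widetilde\chi\in C_c^\infty((-1,1)^2)$, with $\chi=1$ near $0$ and $\widetilde\chi=1$ on $\operatorname{supp}\chi$. Fix also $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$.

(i) Apply Lemma~\ref{lem:hol} to $(u_0,u_1,u_2)=(v^1,k^2,v^3)$. The part of the second component of \eqref{eq:k} that is carried by $\Gamma$ reads
\begin{equation}\label{eq:height}
x_3=\frac{\partial_{\bn}k^2}{\partial_{\bn}v^1}+x_1\frac{\partial_{\bn}v^3}{\partial_{\bn}v^1}\quad\text{on }\Gamma .
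\end{equation}
For small $a\in\R^2$, put
\[
\varphi_a(y')=\eta\big(y'+a\chi(y')\big)-\eta(y'),\qquad\xi_a=(a\chi,\varphi_a).
\]
The map $a\mapsto\varphi_a$ is continuous into $C^{1,\alpha}$, with norm at most $C\eps$. The family $\xi^t=\xi_{\theta(t)a}$ is a sliding, and
\begin{equation}\label{eq:dt}
\partial_t\xi^t=\theta'(t)\chi\,\big(a,\ a\cdot\sigma_{\theta(t)a}\big),\qquad\sigma_a=(I+\nabla\chi\otimes a)^{-1}\nabla(\eta+\varphi_a).
\end{equation}
Let $(\xi_a,N_a)$ be its data. By \eqref{eq:height},
\begin{equation}\label{eq:fix}
\varphi_a=\widetilde\chi\,\big[\mathcal R_1(\xi_a,N_a)+(y_1+a_1\chi)\,\mathcal R_2(\xi_a,N_a)-\eta\big].
\end{equation}

We use \eqref{eq:dt} as the definition of the last column of $N_a$. The right-hand side of \eqref{eq:fix} then makes sense for any family $(\varphi_a)_{|a|<c_1}$ supported in $[-1,1]^2$ with $\sup_a\|\varphi_a\|_{C^{1,\alpha}}\le c_1$. Here $c_1$ is independent of $\eps$, and so small that $(\xi_a,N_a)$ has norm at most $c_0/2$. Since $\|\mathcal R_j\|\le C\eps$, Cauchy's estimates show that this operator on families has norm and Lipschitz constant at most $C\eps$.

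For small $\eps$ it is therefore a contraction both on continuous families over the real ball $|a|<c_1$ and on holomorphic families over the complex ball. It commutes with restriction to real $a$. Thus the real fixed point is the restriction of the holomorphic one, and $\eta(a)=\eta(0)+\varphi_a(0)$ is real analytic.

(ii) Apply Lemma~\ref{lem:hol} to $(u_0,u_1,u_2)=(v^1,v^2,v^3)$. Used first with exponent $\beta$, it shows that the tangent field $\bg/g^1$ is $C^{1,\beta}$ as a function of $y'$. Let $\Phi_s$ be its flow on $\Gamma$, and put
\[
\xi_s(y')=\Phi_{s\chi(y')}\big(X_0(y',0)\big)-X_0(y',0),\qquad V_s=\partial_s\xi_s .
\]
Both are continuous in $s$ with values in $\Xi$. The family $\xi^t=\xi_{\theta(t)s}$ is a sliding, with $\partial_t\xi^t=\theta'(t)sV_{\theta(t)s}$. Its data $(\xi_s,N_s)$ are linear in the family $V$ and bounded by $C|s|\sup\|V\|$. Moreover,
\[
V_s=\chi\,\big(1,\mathcal R_1(\xi_s,N_s),\mathcal R_2(\xi_s,N_s)\big),\qquad\xi_s=\int_0^sV_\tau\,d\tau .
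\]
For $|s|$ small this is again a contraction, for continuous as well as for holomorphic families. Hence $s\mapsto\Phi_s(x)$ is real analytic for all $x\in\Gamma$ near $x_*$. Its velocity does not vanish.
\end{proof}

\begin{corollary}\label{cor:ucp}
A chain satisfies $\bv_i=\bm0$ for all $i\ge1$ in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $\Cur\bv_0=0$, and $\Gamma\cap B$ contains no real analytic patch;
\item $\Cur\bv_0$ annihilates gradients, and $\Gamma\cap B$ is $C^{1,\beta}$ and contains no real analytic arc.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:free} gives $\Cur\bv_1=0$, so the shifted chain satisfies the same hypothesis. Induction and Lemma~\ref{lem:zero} finish the proof.
\end{proof}

\section{Polyhedral edges}\label{s:edges}

Let the origin be an edge point of order $p$. In cylindrical coordinates $(r,\phi,x_3)$, the domain is locally $\{0<\phi<\vartheta\}$. Put $\nu=\pi/\vartheta$. If $p<\infty$, then $\nu=p/q$ in lowest terms.

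\subsection{Uniqueness}

\begin{lemma}\label{lem:wedge}
Let $U(x,t)$ be harmonic and of class $H^1$ in $\Omega\times\R$ near the origin, and even in $t$. Suppose that $U$ satisfies the homogeneous Neumann condition on both faces and that $U(\cdot,0)$ also satisfies the homogeneous Dirichlet condition, or conversely. If $p<\infty$, suppose that $P(\partial_t^2)U=0$ for a nonzero polynomial $P$ of degree at most $p$. Then $U=0$ near the origin.
\end{lemma}
\begin{proof}
Consider the Neumann case. Separation of variables in the four-dimensional cone gives
\[
U=\sum_{n\ge0}\cos(n\nu\phi)\sum_{j\ge0}c_{nj}\,r^{n\nu+2j}\,(\partial_3^2+\partial_t^2)^j\alpha_n(x_3,t),\qquad c_{nj}\ne0,
\]
where the $\alpha_n$ are power series, even in $t$. When grouped by homogeneity, the expansion converges in $H^1$, and hence smoothly up to the faces away from $r=0$. The extra condition at $t=0$ thus holds term by term. Adding and subtracting the conditions on the two faces separates even from odd $n$.

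Suppose that $U\ne0$, and take the least $n$ with $\alpha_n\ne0$. An exponent $n\nu+2j$ with $j<p$ cannot equal $(n+2l)\nu+2j'$ with $l\ge1$. Indeed, $l\nu=j-j'$ is impossible if $p=\infty$, and otherwise it forces $j-j'$ to be a positive multiple of $p$. Therefore $(\partial_3^2+\partial_t^2)^j\alpha_n(x_3,0)=0$ for all $j<p$. By induction, $\partial_t^{2j}\alpha_n(x_3,0)=0$ for all $j<p$. If $p<\infty$, the relation $P(\partial_t^2)\alpha_n=0$ extends this to all $j$. So $\alpha_n=0$, a contradiction.

In the Dirichlet case, use $\sin(n\nu\phi)$ with $n\ge1$ and apply the same argument to $\partial_\phi U$.
\end{proof}

\begin{proposition}\label{prop:edge}
Let $(\bv_i)$ be a chain with $\Cur\bv_0=0$. If $p<\infty$, assume that $\bv_i=\sum_{l=1}^p\lambda_l^i\bw_l$ for some numbers $\lambda_l$ and fields $\bw_l$. Then all $\bv_i$ with $i\ge1$ vanish in a common neighborhood of the origin.
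\end{proposition}
\begin{proof}
The hypotheses are preserved by convolution in $x_3$, so we may assume that all $x_3$-derivatives are chains as well. Put $\bh_i=\curl\bv_i$. In $\Omega$ we have
\[
-\Delta\bh_i=\bh_{i+1},\qquad\nabla h_i^3=\partial_3\bh_i+\be_3\times\bv_{i+1},\qquad\nabla v_i^3=\partial_3\bv_i+\be_3\times\bh_i .
\]
Hence $h_i^3$ belongs to $H^1$ and has zero normal derivative, while $v_i^3$ belongs to $H^1$ and has zero trace. Since $\Cur\bv_0=0$, the trace of $h_0^3$ vanishes too. Lemma~\ref{lem:wedge}, applied to $\sum h_i^3t^{2i}/(2i)!$, gives $h_i^3=0$ for all $i$.

Now $\bh_i=(\partial_2\psi_i,-\partial_1\psi_i,0)$, with stream functions $\psi_i\in H^1$ that vanish on the faces. The function
\[
\Delta\psi_i+\psi_{i+1}=-v_{i+1}^3+\partial_3^2\psi_i+\psi_{i+1}
\]
is independent of $x'$ and has zero trace, so it vanishes. The condition $\Cur\bv_0=0$ gives $\partial_{\bn}\psi_0=0$. A second application of Lemma~\ref{lem:wedge} yields $\psi_i=0$, and so $\bv_{i+1}=\curl\bh_i=\bm0$.
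\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $p<\infty$, and let $\lambda_0,\dots,\lambda_p\in\CC$ be distinct. Near the origin there are smooth solutions of $\curl\curl\bw_l=\lambda_l\bw_l$ such that $\bw_l\times\bn=\bm0$, $\sum_l\Cur\bw_l=0$ and $\bw_p\ne\bm0$.
\end{proposition}
\begin{proof}
For $n\in\{p,3p,5p,\dots\}$, put
\[
b_n(r,\lambda)=\sum_{j\ge0}\frac{(-\lambda)^j\,n!}{4^jj!\,(n+j)!}\,r^{n+2j}.
\]
Then $b_n\sin n\phi$ solves $-\Delta w=\lambda w$ and vanishes on both faces. For $0\le i\le p$, let $\psi_{ni}$ be the divided difference of $b_n$ at $\lambda_0,\dots,\lambda_i$, normalized so that
\[
\psi_{ni}=r^{n+2i}\Big(1+\sum_{j\ge1}d_{nij}r^{2j}\Big).
\]
The formula for $b_n$ shows that $|d_{nij}|\le C^j$ uniformly in $n$, and that the normalizing factors grow polynomially in $n$.

The exponents $n+2i$ with $i<p$ run once through $p,p+2,p+4,\dots$. Give the series in these powers the norm $\sum|c_j|r_0^j$. For small $r_0$, the map $r^{n+2i}\mapsto\psi_{ni}$, $i<p$, differs from the identity by less than $1/2$. Hence there is an expansion $\psi_{pp}=\sum_n\sum_{i<p}c_{ni}\psi_{ni}$ with $\sum|c_{ni}|r_0^{n+2i}<\infty$. Define
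\[
w=\frac1p\,\psi_{pp}\sin p\phi-\sum_n\sum_{i<p}\frac{c_{ni}}n\,\psi_{ni}\sin n\phi .
\]
Since $\cos n\vartheta=(-1)^q$ for all these $n$, we have $\partial_\phi w=0$ on both faces. Expanding the divided differences gives $w=\sum_lw_l$ for $r<r_0$. Here $-\Delta w_l=\lambda_lw_l$, each $w_l$ vanishes on the faces, and $w_p\ne0$. Take $\bw_l=w_l\be_3$.
\end{proof}

\section{Adjoint equation and proofs of the control theorems}\label{s:control}

\subsection{Frequency domain}

Let $D$ be as in Definition~\ref{def:sep}. For $\bm j\in L^2(D)$, extended by zero, the adjoint state $\bw\in H_0(\curl;\Omega)$ solves
\[
\curl(\bm\mu^{-1}\curl\bw)+\ii\omega\bm\kappa\bw=\bm j .
\]
Near $\Sigma$ it satisfies $\curl\curl\bw=\lambda(\omega)\bw$, where $\lambda(\omega)=-\ii\omega\mu_0\kappa_0$. Every $\bz\in Z(\Sigma)$ is the trace of a field $\bphi$ supported in that neighborhood. Testing the adjoint equation with $\Sol_\omega\bz-\bphi$ and the state equation with $\bw$ gives
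\begin{equation}\label{eq:dual}
\int_D\bm j\cdot\Sol_\omega\bz\,dx=\mu_0^{-1}\langle\Cur\bw,\bphi\rangle .
\end{equation}

\begin{lemma}\label{lem:real}
Let $Y$ be $Z(\Sigma)$ or its subspace of voltages, and let $\mathcal I\subset(0,\infty)$ be compact. The real elements of $Y$ separate $\mathcal I$ if and only if $Y$ separates $\mathcal I\cup(-\mathcal I)$.
\end{lemma}
\begin{proof}
We have $\Sol_{-\omega}\bz=\overline{\Sol_\omega\overline\bz}$. Given a family on $\mathcal I$, extend it by $\bz_{-\omega}=\overline{\bz_\omega}$. If $\bz$ approximates the extended family in the sense of Definition~\ref{def:sep}, then $\operatorname{Re}\bz$ approximates the given one. Conversely, let real controls $\bz_1,\bz_2$ approximate $(\bz_\omega+\overline{\bz_{-\omega}})/2$ and $(\bz_\omega-\overline{\bz_{-\omega}})/(2\ii)$ on $\mathcal I$. Then $\bz_1+\ii\bz_2$ approximates $(\bz_\omega)$ on $\mathcal I\cup(-\mathcal I)$.
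\end{proof}

\begin{proof}[Proof of the separation statements in Theorems~\ref{thm:main}, \ref{thm:edge} and \ref{thm:volt}]
By Lemma~\ref{lem:real}, it suffices to treat $Y=Z(\Sigma)$ or the complex voltages. A continuous linear functional on $C(\mathcal I;L^2(D))$ has the form
\[
(\bu_\omega)\mapsto\int_{\mathcal I}\int_D\bm j_\omega\cdot\bu_\omega\,dx\,d\varrho(\omega),
\]
with a finite positive measure $\varrho$ and a bounded measurable family $\bm j_\omega$. Suppose that it annihilates $(\Sol_\omega\bz)_\omega$ for all $\bz\in Y$. Let $\bw_\omega$ be the adjoint states, and put
\[
\bv_i=\int_{\mathcal I}\lambda(\omega)^i\,\bw_\omega\,d\varrho(\omega).
\]
This is a chain near each point of $\Sigma$. By \eqref{eq:dual}, $\Cur\bv_0$ vanishes there, or, in the case of voltages, annihilates gradients. Corollary~\ref{cor:ucp} or Proposition~\ref{prop:edge} shows that all $\bv_i$ with $i\ge1$ vanish near some point of $\Sigma$.

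The powers $\omega^i$, $i\ge1$, span a dense subspace of $C(\mathcal I)$, because $0\notin\mathcal I$. Hence $\bw_\omega$ vanishes near that point for $\varrho$-almost every $\omega$. Since $\Sigma$ is connected, it has a connected one-sided neighborhood in $\Omega\setminus\overline D$ on which the coefficients are constant. There $\bw_\omega$ is real analytic, so it vanishes. By \eqref{eq:dual}, the functional annihilates every family $(\Sol_\omega\bz_\omega)_\omega$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proof}[Proof of the remaining statements in Theorems~\ref{thm:main} and \ref{thm:edge}]
In Theorem~\ref{thm:main} we have shown (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate.

Let $\omega_l$ be finitely many distinct frequencies. Suppose that near $x_0\in\Sigma$ there are smooth solutions of $\curl\curl\bw_l=\lambda(\omega_l)\bw_l$, not all zero, with $\bw_l\times\bn=\bm0$ and $\sum_l\Cur\bw_l=0$. Multiply them by a cutoff with small support that equals one on $B_{2r}(x_0)$. The products are adjoint states for sources $\bm j_l$ on $D=\Omega\setminus\overline{B_r(x_0)}$. If $x_0\in\Sigma'\subset B_{r/2}(x_0)$, then \eqref{eq:dual} gives
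\[
\sum_l\int_D\bm j_l\cdot\Sol_{\omega_l}\bz\,dx=0\qquad\text{for all }\bz\in Z(\Sigma').
\]
On the other hand, a nonzero $\bw_l$ has nonzero current on $\Sigma'$, by Lemma~\ref{lem:zero} and analyticity. So the sum does not vanish for some choice of controls depending on $l$. Thus $Z(\Sigma')$ does not separate the $\omega_l$. With Proposition~\ref{prop:sharp}, this proves Theorem~\ref{thm:edge}(c).

Finally, suppose that $\Gamma$ is analytic near $x_0\in\Sigma$. Choose a nonzero analytic tangent field $\bg=\bn\times\nabla_\Gamma\psi$ there. By the Cauchy--Kovalevskaya theorem, there are local solutions of
\[
(\Delta+\lambda(\pm\omega))\bw_\pm=\bm0,\qquad\bw_\pm=\bm0\ \text{ and }\ \partial_{\bn}\bw_\pm=\mp\bg\ \text{ on }\Gamma .
\]
Their restrictions to $\Omega$, extended by zero, satisfy $(\Delta+\lambda(\pm\omega))\bw_\pm=\pm\bg\,dS$, and the right-hand side is divergence free. So $\dv\bw_\pm$ solves a homogeneous Helmholtz equation and vanishes outside $\Omega$. It is therefore zero. Hence $\curl\curl\bw_\pm=\lambda(\pm\omega)\bw_\pm$ in $\Omega$ and $\Cur\bw_\pm=\pm\bg\,dS$. By the preceding paragraph, small patches at $x_0$ do not separate $\{\omega,-\omega\}$, whatever $\omega>0$ is. Lemma~\ref{lem:real} shows that (d) fails.
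\end{proof}

\begin{remark}\normalfont
The conclusion of Theorem~\ref{thm:free}(ii) cannot be improved to analyticity of the surface. On a cylinder in the direction $\be_3$ with arbitrary cross section, take a nonzero local Dirichlet solution of $-\Delta w(x')=\lambda w(x')$ with $\lambda\ne0$. Then $\bv_i=\lambda^iw\,\be_3$ is a chain with $\bv_1\cdot\bn=0$ and $\Cur\bv_1\ne0$. We do not characterize the patches on which voltages suffice.
\end{remark}

\subsection{Time domain}

\begin{proof}[Proof of Theorem~\ref{thm:pulse}]
Let $\mathcal A=\bm\kappa^{-1}\curl\bm\mu^{-1}\curl$, with zero tangential boundary condition. It is self-adjoint and nonnegative for the product weighted by $\bm\kappa$. On $\mathcal H=(\ker\mathcal A)^\perp$ its spectrum is discrete and positive \cite{Weber}. Problem \eqref{eq:time} is solved by subtracting $m(t)\bphi$ and using the semigroup $e^{-t\mathcal A}$. By linearity we may assume $\bu_0=\bm0$. Testing with $e^{-(T-t)\mathcal A}\bpsi$, for $\bpsi\in L^2(\Omega)$, gives
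\[
\int_\Omega\bm\kappa\bu(T)\cdot\bpsi\,dx=\mu_0^{-1}\langle\Cur\bv_0,\bphi\rangle,\qquad\bv_0=\widehat m(\mathcal A)\bpsi,\qquad\widehat m(s)=\int_0^Tm(t)e^{-(T-t)s}\,dt .
\]
The right-hand side vanishes for $\bpsi\in\ker\mathcal A$, so $\bu(T)\in\mathcal H$.

Let $\bpsi\in\mathcal H$ be orthogonal to all final states under consideration. There is $\tau>0$ with $0<\widehat m(s)\le Ce^{-\tau s}$ for $s\ge0$. Therefore $\bv_i=(\mu_0\kappa_0\mathcal A)^i\bv_0$ is a chain near each point of $\Sigma$. The current $\Cur\bv_0$ vanishes on $\Sigma$, or annihilates gradients in the case of voltages. By Corollary~\ref{cor:ucp} or Proposition~\ref{prop:edge}, there is a ball $O\subset\Omega$ on which $\mathcal A^i\bv_0=\bm0$ for all $i\ge1$.

The function $t\mapsto e^{-t\mathcal A}\mathcal A\bv_0|_O$ is analytic for $t>-\tau$, and all its derivatives at $t=0$ vanish. So it vanishes identically. By uniqueness of Dirichlet series, the projection of $\bv_0$ onto each eigenspace vanishes on $O$. For Lipschitz coefficients, a time-harmonic Maxwell field that vanishes on a ball vanishes in the whole domain \cite{NW}. Hence $\bv_0=\bm0$. Since $\widehat m>0$, we conclude that $\bpsi=\bm0$.
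\end{proof}

\end{document}
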